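# Beyond $\mathcal O$-Legal Profiles: Extending Sequential Voting with CP-Nets by Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

### Abstract

Sequential voting aggregates CP-nets efficiently, but only when all agents share a topological order of the features. We determine how it can be extended to arbitrary weighted profiles of acyclic CP-nets, whose aggregated PCP-net may be cyclic. No extension of sequential majority that returns a single outcome is consistent, so we consider rules that select sets of lotteries. We fix at least three features, with arbitrary finite domains and a positional scoring rule for each. We prove that exactly one rule is consistent, neutral between values, convex-valued, continuous and invariant under unbiased noise, while satisfying two conditions that tie it to sequential voting. This rule reads the aggregated PCP-net as a game between the features and selects its correlated equilibria. A selected lottery can be computed exactly in polynomial time, with no restriction on the union of the agents' dependency graphs. The proof also characterizes correlated equilibrium on any fixed finite action sets with at least three players. Finally, with six or more binary features, the axioms are incompatible with the weak Pareto property.

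## 1. Introduction

Many collective decisions consist of several related choices, such as the date, the place and the format of a meeting. What a person wants for one choice often depends on how the others are settled. CP-nets (Boutilier et al., 2004) record such conditional preferences compactly, and PCP-nets (Bigot et al., 2013; Cornelio et al., 2021) summarize a population of CP-nets by the frequency of each conditional statement. The purpose of the summary is to make a decision for the group.

**Motivation and Semantics.** Cornelio et al. (2021) compare four ways of making that decision. The best one in their experiments, $PR_I$, coincides with the sequential majority rule of Lang and Xia (2009). It is also the only one of the four that they show to be *consistent*: when two electorates choose the same outcome, so does their union.

Their analysis assumes that the profile is $\mathcal O$-legal, meaning that all dependency graphs respect one order of the features. Two agents suffice to break this assumption. If one chooses the place according to the date and the other chooses the date according to the place, the aggregated PCP-net has a cycle and no feature can be decided first. We ask what the group should do then, if it wishes to keep the good properties of sequential voting.

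The answer is easiest to describe for binary features. The group chooses a lottery over outcomes. An *amendment* is a proposal of the form "whenever the lottery gives $X$ the value $a$, use $b$ instead". A lottery is selected when no amendment has more supporters than opponents in expectation. These are the inequalities that define a correlated equilibrium (Aumann, 1974), with the features as players. The agents themselves do not act strategically.

**Summary of Results.** We first show that no consistent single-outcome rule extends sequential majority (Theorem 1). We then state seven axioms for rules that select lotteries on profiles with real weights. None of them mentions expected scores under a lottery.

Five of the axioms already force the rule to depend only on the aggregated PCP-net (Theorem 3). Our main result is that, for at least three features and any local positional scoring rules, the seven axioms hold for exactly one rule, the correlated equilibrium rule (Theorem 4). In general no axiom can be dropped, and neither can the bound of three features (Theorem 5). With six or more binary features, the weak Pareto property cannot be added (Theorem 6). Finally, a selected lottery can be found in polynomial time, even when the aggregated PCP-net is exponentially large (Theorem 7).

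**Extensions and Related Work.** Xia, Conitzer, and Lang (2008) showed that $\mathcal O$-legality is a severe restriction, and generalized sequential voting to cyclic dependencies. Conitzer, Lang, and Xia (2011) and Li, Vo, and Kowalczyk (2011) studied further majority-based methods that need no common order. These works propose and analyze particular deterministic procedures. We instead determine all extensions that satisfy a list of axioms.

Apt, Rossi, and Venable (2005) introduced the view of features as players, relating optimal outcomes of a CP-net to pure Nash equilibria. Gemp et al. (2026) use voting rules to define mixed and correlated equilibria for players with context-dependent rankings. Our consistency, convexity and continuity axioms follow Brandl, Brandt, and Seedig (2016). The strategy of first reducing a consistent rule to a function of aggregate scores goes back to Young (1974). Theorem 7 is an application of the algorithm of Jiang and Leyton-Brown (2015), which builds on that of Papadimitriou and Roughgarden (2008).

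The closest results to our main theorem are the characterizations of Nash equilibrium by Brandl and Brandt (2024) and of correlated equilibrium by Brandl (2026). Both use an axiom about cloning actions, and so require action sets of varying size. That tool is unavailable here, since a yes/no feature has exactly two values. Our proof keeps all domains fixed, and recovers the numerical meaning of probabilities from a fixed-point argument and a functional equation. In exchange, we assume that pure equilibria are selected and that each player's payoffs can be rescaled separately.

**Organization.** Section 2 gives the background. Section 3 introduces the axioms and the rule, Section 4 contains the characterization, and Section 5 treats computation. Section 6 concludes. All proofs are in Appendix A.

## 2. Background and Preliminaries

### 2.1 CP-nets and PCP-nets

Fix features $X_1,\dots,X_n$ with finite domains $D_1,\dots,D_n$, each of size at least two. The set of *outcomes* is $\Omega=\prod_i D_i$. A *context* for $X_i$ is an element of $U_i=\prod_{j\ne i}D_j$. When $i$ is understood, we write an outcome as $(a,u)$ with $a\in D_i$ and $u\in U_i$. A *lottery* is a probability distribution on $\Omega$, and we identify an outcome with the lottery concentrated on it. Unit vectors are denoted by $\delta$ with a subscript.

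A CP-net consists of a directed graph on the features and a table for each feature. The table of $X_i$ gives a total order on $D_i$ for each assignment to the parents of $X_i$, and hence for each context. The CP-net prefers $o$ to $o'$ if $o$ can be reached from $o'$ by a nonempty sequence of improving changes of one feature. We identify CP-nets that give the same orders in all contexts, and write $\mathcal C$ for the finite set of acyclic CP-nets.

**Definition 1.** *A profile is a nonzero vector $P\in\mathbb R_{\ge0}^{\mathcal C}$, where $P(C)$ is the weight of the agents who submit $C$. It is $\mathcal O$-legal if the order $\mathcal O$ of the features is a topological order of every CP-net of positive weight. It is legal if it is $\mathcal O$-legal for some $\mathcal O$.*

The union of two electorates is the sum of their profiles. We write $C$ also for the profile with weight one on $C$.

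The *proportion* (PR) method aggregates a profile into a PCP-net. For each feature and context, this PCP-net records the fraction of the agents holding each order. Its graph is the union of the agents' graphs, which is acyclic exactly when the profile is legal.

### 2.2 Sequential Voting

For each feature fix a scoring vector $w^i_1\ge\dots\ge w^i_{|D_i|}$ whose entries are not all equal. Subtracting a constant, we assume that they sum to zero. Plurality and Borda are examples. For a binary feature we use $(1,-1)$, which gives majority voting.

**Definition 2.** *The score of $a\in D_i$ in context $u$ is*
$$g_i^P(a,u)=\sum_{C\in\mathcal C}P(C)\,w^i_{\operatorname{rank}_C(a\mid u)},$$
*where $\operatorname{rank}_C(a\mid u)$ is the position of $a$ in the order that $C$ gives in context $u$. We write $g^P=(g_1^P,\dots,g_n^P)$.*

Up to the total weight, $g^P$ is determined by the aggregated PCP-net. For a binary feature, the score is the majority margin.

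On an $\mathcal O$-legal profile, sequential voting visits the features in the order $\mathcal O$ and gives each a value of highest score, given the earlier choices. A *sequential winner* is an outcome obtained under some way of breaking ties. Equivalently, it is an outcome $o$ such that $o_i$ maximizes $g_i^P(\cdot,o_{-i})$ for every $i$. In particular, the winners do not depend on which admissible order is used.

### 2.3 Correlated Equilibria

A *game* is a tuple $g=(g_1,\dots,g_n)$ of functions $\Omega\to\mathbb R$. A lottery $p$ is a *correlated equilibrium* of $g$ if
$$\sum_{u\in U_i}p(a,u)\bigl(g_i(a,u)-g_i(b,u)\bigr)\ge0\qquad\text{for all } i \text{ and all } a,b\in D_i. \tag{1}$$
The product lotteries satisfying (1) are the Nash equilibria, and every game has one (Nash, 1951).

For $h\in\mathbb R^\Omega$, let $CE_i(h)$ be the set of vectors $p\in\mathbb R^\Omega_{\ge0}$ that satisfy the inequalities (1) for player $i$ when $g_i=h$.

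## 3. Voting without a Common Order

### 3.1 Deterministic Rules

A rule $r$ from profiles to outcomes is consistent if $r(P)=r(P')$ implies $r(P+P')=r(P)$.

**Theorem 1.** *For $n\ge2$ binary features, no consistent rule from profiles to outcomes agrees with sequential majority on all legal profiles that have a unique sequential winner.*

### 3.2 Axiomatic Properties

**Definition 3.** *A lottery rule $F$ assigns a nonempty set $F(P)$ of lotteries to every profile $P$, with $F(\lambda P)=F(P)$ for all $\lambda>0$.*

Anonymity and homogeneity are therefore part of the definition.

One source of uncertainty in PCP-nets is error in elicitation, which we model as follows. To *scramble* $X_i$ in a CP-net, draw a uniformly random permutation of $D_i$ and apply it to all the orders in the table of $X_i$. The other tables stay as they are. To apply *noise of rate $\eta$ to $X_i$* in a profile, replace a fraction $\eta$ of the weight of each CP-net by the distribution of its scrambled versions. This multiplies $g^P_i$ by $1-\eta$, leaves the other scores unchanged, and preserves $\mathcal O$-legality.

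We use five general axioms.

- **Consistency:** $F(P)\cap F(P')\subseteq F(P+P')$.
- **Value-neutrality:** renaming the values of a feature throughout a profile renames them in the selected lotteries.
- **Convexity:** $F(P)$ is convex, so ties between selected lotteries may be broken at random.
- **Continuity:** if profiles $P_k$ converge to a profile $P$ and lotteries $p_k\in F(P_k)$ converge to $p$, then $p\in F(P)$.
- **Noise-invariance:** noise of rate $\eta<1$ on any one feature does not change $F(P)$.

Two further axioms tie the rule to sequential voting. They concern legal profiles only.

- **Sequentiality:** if $P$ is legal, every sequential winner belongs to $F(P)$.
- **Admissibility:** if $P$ is legal, $p\in F(P)$, and $g_i^P(b,u)\ge g_i^P(a,u)$ for all $u$, then $p(a,u)=0$ wherever the inequality is strict.

For binary features, admissibility says that a value which never wins a majority is not used in a context where it loses.

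### 3.3 The Correlated Equilibrium Rule

**Definition 4.** *The rule $PR_{CE}$ maps a profile $P$ to the set of correlated equilibria of $g^P$.*

**Example 1.** Let $X,Y$ have domain $\{0,1\}$. Three agents have the edge $X\to Y$ and want $Y=X$. Two of them prefer $X=1$ and the third prefers $X=0$. Two other agents have the edge $Y\to X$, want $X\ne Y$, and disagree about $Y$.

The margin for $X=1$ is $3$ when $Y=0$ and $-1$ when $Y=1$. The margin for $Y=X$ is always $3$. Thus every outcome loses a majority vote to one of its neighbors. Writing $p_{xy}$ for the probabilities, (1) becomes
$$3p_{10}\ge p_{11}\ge p_{01}\ge3p_{00}\ge3p_{10}.$$
The only selected lottery has $p_{00}=p_{10}=1/8$ and $p_{01}=p_{11}=3/8$.

**Theorem 2.** *$PR_{CE}$ is a lottery rule satisfying all seven axioms. On a legal profile with a unique sequential winner, it selects that outcome and nothing else.*

When a legal profile has ties, $PR_{CE}$ may also select lotteries that are not mixtures of sequential winners. The characterization below shows that the axioms force this.

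## 4. Characterization

### 4.1 Profiles vs Aggregated PCP-nets

A lottery rule sees the whole profile, including the correlations between an agent's statements that the PR method discards. The axioms prevent it from using this information.

**Theorem 3.** *Let $F$ satisfy consistency, convexity, continuity, noise-invariance and sequentiality. If $g^P=g^{P'}$, then $F(P)=F(P')$. In particular, $F(P)$ depends only on the PCP-net aggregated from $P$.*

Next, the rule splits into one test for each feature. It is convenient to allow nonnegative multiples of lotteries.

**Lemma 1.** *Let $F$ satisfy the seven axioms. There are sets $F_i(h)\subseteq\mathbb R_{\ge0}^\Omega$, for each $i$ and $h\in\mathbb R^\Omega$, such that $F(P)$ consists of the lotteries in $\bigcap_iF_i(g_i^P)$, and:*

- *(F1) The set $\{(h,p):p\in F_i(h)\}$ is closed. Its sections for fixed $h$ and for fixed $p$ are convex cones.*
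- *(F2) If $a$ maximizes $h(\cdot,u)$ whenever $p(a,u)>0$, then $p\in F_i(h)$.*
- *(F3) If $p\in F_i(h)$ and $h(b,\cdot)\ge h(a,\cdot)$, then $p(a,u)=0$ whenever $h(b,u)>h(a,u)$.*
- *(F4) For all $h_1,\dots,h_n$, the set $\bigcap_iF_i(h_i)$ contains a nonzero vector.*
- *(F5) The relation $p\in F_i(h)$ is preserved by renaming the values of any feature.*

Lemmas 2–4 hold for any family of sets with properties (F1)–(F5).

### 4.2 Lower Bound

We now show that every correlated equilibrium must be selected. The difficulty is that no axiom says how a gain in one context should be weighed against a loss in another.

Fix a feature $X_i$ and distinct values $a,b\in D_i$. For $d\in\mathbb R^{U_i}$, let $h^{b,d}$ equal $d_u$ at $(b,u)$ and zero at all outcomes where $X_i\ne b$. For $q\in\mathbb R_{\ge0}^{U_i}$, let $a\otimes q$ have mass $q_u$ at $(a,u)$ and no other mass. Define
$$K(q)=\{d\in\mathbb R^{U_i}:a\otimes q\in F_i(h^{b,d})\}.$$
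This is the set of advantages of $b$ over $a$ under which the rule still accepts $a$, when contexts have weights $q$. Two contexts are *adjacent* if they differ in exactly one feature.

**Lemma 2.** *If the support of $q$ consists of two adjacent contexts $u,v$, there is a unique $\sigma>0$ such that $K(q)=\{d:\sigma d_u+d_v\le0\}$.*

So there is a single exchange rate between adjacent contexts, valid in both directions. A third feature lets us compare exchange rates and prove that $\sigma=q_u/q_v$.

**Lemma 3.** *If $n\ge3$, then $CE_i(h)\subseteq F_i(h)$ for all $i$ and $h$.*

### 4.3 Upper Bound

Once all correlated equilibria are selected, any further lottery can be combined with them to violate admissibility.

**Lemma 4.** *If $n\ge3$, then $F_i(h)\subseteq CE_i(h)$ for all $i$ and $h$.*

Together these lemmas give the main result.

**Theorem 4.** *Fix $n\ge3$ features with finite domains of size at least two, and a nonconstant positional scoring vector for each. A lottery rule satisfies consistency, value-neutrality, convexity, continuity, noise-invariance, sequentiality and admissibility if and only if it is $PR_{CE}$.*

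The argument also applies directly to games.

**Corollary 4.1.** *Fix $n\ge3$ players with finite action sets of size at least two. Correlated equilibrium is the only map $\Phi$ from games to nonempty convex sets of lotteries such that:*

1. *$\Phi$ has a closed graph, and $\Phi(g)\cap\Phi(g')\subseteq\Phi(g+g')$;*
2. *$\Phi$ commutes with renaming actions, and is unchanged when one player's payoffs are multiplied by a positive number;*
3. *$\Phi(g)$ contains every pure Nash equilibrium of $g$;*
4. *if $p\in\Phi(g)$ and $g_i(b,\cdot)\ge g_i(a,\cdot)$, then $p(a,u)=0$ whenever $g_i(b,u)>g_i(a,u)$.*

### 4.4 Limits of the Axioms

**Theorem 5.** *For $n\ge3$ binary features, any six of the seven axioms are satisfied by a lottery rule other than $PR_{CE}$. For two binary features, all seven are satisfied by a lottery rule other than $PR_{CE}$.*

Cornelio et al. (2021) also consider the weak Pareto property, or consensus, which forbids a winner when all agents prefer one and the same other outcome to it. This property does not survive the extension.

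**Theorem 6.** *For $n\ge6$ binary features, there is a profile of acyclic CP-nets of in-degree at most two on which $PR_{CE}$ selects only $0\cdots0$, although every agent prefers $1\cdots1$ to it. Hence no lottery rule on these features satisfies both the seven axioms and weak Pareto.*

In this profile a strict majority prefers $0$ to $1$ on every feature in every context. The failure therefore affects every rule that follows such majorities.

## 5. Computational Cost

The aggregated PCP-net can have exponentially many rows even when each agent's CP-net is small. Cornelio et al. (2021) avoid this by bounding the union of the agents' parent sets. For $PR_{CE}$ the PCP-net need not be constructed.

**Theorem 7.** *Given a list of acyclic CP-nets with explicit tables, rational weights and rational scoring vectors, one can compute in polynomial time a rational lottery in $PR_{CE}(P)$ supported on at most $1+\sum_i|D_i|(|D_i|-1)$ outcomes. For binary features this is at most $2n+1$ outcomes.*

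## 6. Conclusions and Future Work

With at least three features, our axioms determine a single way to continue sequential voting beyond legal profiles: aggregate the CP-nets into a PCP-net and select its correlated equilibria. This gives PCP-net aggregation an axiomatic justification, and gives cyclic PCP-nets a notion of optimality for which a solution always exists and can be found efficiently. The costs are randomization, possibly many selected lotteries, and the loss of weak Pareto.

The characterization uses real weights, and we do not know whether it holds for rules defined only on rational profiles. Another open direction is to replace the local scoring rules on non-binary features by Condorcet-consistent rules, such as maximal lotteries.

## References

- Apt, K. R., Rossi, F., & Venable, K. B. (2005). CP-nets and Nash equilibria. arXiv:cs/0509071.
- Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1(1), 67–96.
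- Bigot, D., Fargier, H., Mengin, J., & Zanuttini, B. (2013). Probabilistic conditional preference networks. In *Proc. UAI*.
- Boutilier, C., Brafman, R., Domshlak, C., Hoos, H., & Poole, D. (2004). CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR*, 21, 135–191.
- Brandl, F. (2026). Axioms for correlated equilibrium. arXiv:2607.06282.
- Brandl, F., & Brandt, F. (2024). An axiomatic characterization of Nash equilibrium. *Theoretical Economics*, 19(4). Preprint arXiv:2307.03079.
- Brandl, F., Brandt, F., & Seedig, H. G. (2016). Consistent probabilistic social choice. *Econometrica*, 84(5), 1839–1880.
- Conitzer, V., Lang, J., & Xia, L. (2011). Hypercubewise preference aggregation in multi-issue domains. In *Proc. IJCAI*.
- Cornelio, C., Goldsmith, J., Grandi, U., Mattei, N., Rossi, F., & Venable, K. B. (2021). Reasoning with PCP-nets. *JAIR*, 72.
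- Gemp, I., Qian, C., Lanctot, M., & Larson, K. (2026). Nash without numbers: A social choice approach to mixed equilibria in context-ordinal games. arXiv:2605.07996.
- Jiang, A. X., & Leyton-Brown, K. (2015). Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior*, 91. Preprint arXiv:1011.0253.
- Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8(3), 457–459.
- Lang, J., & Xia, L. (2009). Sequential composition of voting rules in multi-issue domains. *Mathematical Social Sciences*, 57(3), 304–324.
- Li, M., Vo, Q. B., & Kowalczyk, R. (2011). Majority-rule-based preference aggregation on multi-attribute domains with CP-nets. In *Proc. AAMAS*.
- Nash, J. (1951). Non-cooperative games. *Annals of Mathematics*, 54(2), 286–295.
- Papadimitriou, C. H., & Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3).
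- Xia, L., Conitzer, V., & Lang, J. (2008). Voting on multiattribute domains with cyclic preferential dependencies. In *Proc. AAAI*.
- Young, H. P. (1974). An axiomatization of Borda's rule. *Journal of Economic Theory*, 9(1), 43–52.

## Appendix A. Proofs

**Theorem 1.** *For $n\ge2$ binary features, sequential majority has no consistent single-outcome extension.*

*Proof.* Use two features $X,Y$, and let all agents unconditionally prefer $0$ on any others. Let $M_X$ consist of two agents with the edge $X\to Y$ who disagree about $X$ and both want $Y=X$. Define $M_Y$ by exchanging the roles of $X$ and $Y$. Let $C$ and $C'$ have no edges, with preferred values $(X,Y)=(1,0)$ and $(0,1)$ respectively.

The following profiles are legal and have unique sequential winners:
$$M_X+C\mapsto(1,1),\qquad M_Y+C'\mapsto(1,1),$$
$$M_X+C'\mapsto(0,0),\qquad M_Y+C\mapsto(0,0).$$
Indeed, the third agent decides the first feature, and the other two make the second feature equal to it. Consistency now requires both $(1,1)$ and $(0,0)$ to be the winner of $M_X+M_Y+C+C'$. ∎

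**Theorem 2.** *$PR_{CE}$ satisfies the seven axioms and selects a unique sequential winner alone.*

*Proof.* The selected set is nonempty by Nash's theorem. The left side of (1) is linear in $P$ and linear in $p$, which gives invariance under scaling, consistency, convexity and continuity. Value-neutrality is immediate. Noise multiplies the inequalities of one feature by $1-\eta>0$. A sequential winner satisfies (1) by Section 2.2. Under the hypothesis of admissibility, all terms in (1) are nonpositive, so each must vanish.

Now let $o$ be the unique sequential winner of an $\mathcal O$-legal profile, and let $p$ satisfy (1). Suppose that all outcomes in the support of $p$ agree with $o$ on the features preceding $X_i$ in $\mathcal O$. Then $g_i^P(\cdot,u)$ is the same in all contexts occurring in the support. Its only maximizer is $o_i$, since a tie would give a second winner. Inequality (1) with $b=o_i$ forces $p(a,\cdot)=0$ for all $a\ne o_i$. By induction along $\mathcal O$, we get $p=o$. ∎

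For the next two proofs, call a profile *null* if it is legal and all its scores are zero. Let $I$ give weight one to every CP-net in $\mathcal C$, and let $I_{\mathcal O}$ give weight one to every CP-net compatible with $\mathcal O$. Both are unchanged by scrambling, so both have zero scores. We extend $P\mapsto g^P$ linearly to all of $\mathbb R^{\mathcal C}$.

**Theorem 3.** *Under consistency, convexity, continuity, noise-invariance and sequentiality, $g^P=g^{P'}$ implies $F(P)=F(P')$.*

*Proof.* We first show that
$$F(P+N)=F(P)\quad\text{whenever $N=\textstyle\sum_kN_k$ is a finite sum of null profiles.}\tag{2}$$
Every outcome is a sequential winner of a null profile. By sequentiality and convexity, every lottery is selected there. Consistency gives $F(P)\subseteq F(P+N)$.

For the converse, let $R^\eta$ be the result of applying noise of rate $\eta$ to every feature of a profile $R$ in turn. This operation is linear, preserves legality, and multiplies all scores by $1-\eta$. Since the identity is one of the scrambling permutations, $R^\eta\ge\gamma R$ coordinatewise, where $\gamma=\prod_i1/|D_i|!$.

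Fix $\varepsilon\in(0,1)$ and put $1-\eta=\varepsilon\gamma$. Then
$$(P+\varepsilon N)^\eta=(1-\eta)(P+N)+\sum_CP(C)\bigl[C^\eta-(1-\eta)C\bigr]+\sum_k\bigl[\varepsilon N_k^\eta-(1-\eta)N_k\bigr].$$
Each bracket is nonnegative, has zero scores, and is supported on CP-nets with a common order. It is therefore zero or null. The inclusion already proved and noise-invariance give
$$F(P+N)\subseteq F\bigl((P+\varepsilon N)^\eta\bigr)=F(P+\varepsilon N).$$
Letting $\varepsilon\to0$, continuity gives $F(P+N)\subseteq F(P)$. This proves (2).

Let $W$ be the linear span of the null profiles. If $v\in\mathbb R^{\mathcal C}$ has zero scores and is supported on CP-nets compatible with one order $\mathcal O$, then $v\in W$. This is because $I_{\mathcal O}$ and $v+MI_{\mathcal O}$ are null for large $M$.

For a CP-net $C$, let $C^{(i)}$ be the following profile of total weight one. Feature $X_i$ has its table from $C$, and every other feature has no parents and an independent uniformly random order. The scores of $C^{(i)}$ equal those of $C$ for feature $i$ and vanish for the others.

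Now let $v=P-P'$, which has zero scores, and write
$$v=\sum_Cv(C)\Bigl[C-\sum_iC^{(i)}\Bigr]+\sum_i\Bigl[\sum_Cv(C)\,C^{(i)}\Bigr].$$
Every bracket has zero scores. A bracket of the first kind is compatible with a topological order of $C$. A bracket of the second kind is compatible with any order that puts $X_i$ last. Hence $v\in W$.

Separating positive and negative coefficients gives $P+N=P'+N'$, where $N$ and $N'$ are finite sums of null profiles. By (2), $F(P)=F(P')$. ∎

**Lemma 1.** *A rule satisfying the seven axioms decomposes into sets $F_i(h)$ with properties (F1)–(F5).*

*Proof.* Let $V_i$ be the space of functions $h\in\mathbb R^\Omega$ with $\sum_ah(a,u)=0$ for all $u\in U_i$, and let $V=\prod_iV_i$. All score vectors lie in $V$. For $h\in V_i$, let $[h]_i\in V$ have $h$ as its $i$th component and zero elsewhere.

Take two CP-nets in which only $X_i$ has parents, and which differ only in context $u$, by exchanging the first value $a$ with the last value $b$. Their scores differ by a nonzero multiple of $[\delta_{(a,u)}-\delta_{(b,u)}]_i$. Such vectors span $V$. This has two consequences.

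- Every $[h]_i$ is the score vector of a legal profile. Take a suitable linear combination of these CP-nets and add a large multiple of $I_{\mathcal O}$, with $X_i$ last in $\mathcal O$.
- The score map has a linear right inverse $\Lambda:V\to\mathbb R^{\mathcal C}$. The profile $P(g)=\Lambda g+(1+\|\Lambda g\|_\infty)I$ has scores $g$ and depends continuously on $g$.

Put $\Phi(g)=F(P(g))$. By Theorem 3, $F(P)=\Phi(g^P)$ for every profile. It follows that $\Phi$ has nonempty convex values and a closed graph, commutes with renaming values, and satisfies $\Phi(g)\cap\Phi(g')\subseteq\Phi(g+g')$.

By noise-invariance, $\Phi(g)$ is unchanged when one component is multiplied by a number in $(0,1]$, and hence by any positive number. Sending all components but the $i$th to zero gives $\Phi(g)\subseteq\Phi([g_i]_i)$. Consistency gives the other inclusion in
$$\Phi(g)=\bigcap_i\Phi([g_i]_i).\tag{3}$$

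For $h\in\mathbb R^\Omega$, obtain $\tilde h\in V_i$ by subtracting the mean of $h(\cdot,u)$ in each context $u$. Let $F_i(h)$ be the set of nonnegative multiples of the lotteries in $\Phi([\tilde h]_i)$.

Properties (F1) and (F5) follow from those of $\Phi$, and (F4) follows from (3). Since $[\tilde h]_i$ comes from a legal profile, (F2) follows from sequentiality and convexity, and (F3) from admissibility. ∎

**Lemma 2.** *If the support of $q$ consists of adjacent contexts $u,v$, then $K(q)=\{d:\sigma d_u+d_v\le0\}$ for a unique $\sigma>0$.*

*Proof.* Let $u,v$ differ in $X_j$. Consider the *square* of four outcomes
$$00=(a,u),\qquad01=(a,v),\qquad10=(b,u),\qquad11=(b,v).$$
In the label $xy$, the digit $x$ encodes $X_i$ and $y$ encodes $X_j$. All mass vectors in this proof are nonnegative and supported on the square. Such a vector is *positive* if all four entries are positive. We call $00,11$ *even* and $01,10$ *odd*, and split a vector accordingly as $p=p^{\rm ev}+p^{\rm od}$.

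Let $\mathcal X(d_0,d_1)$ be the set of these vectors that lie in $F_i(h)$, where $h(1y)=d_y$ and $h$ is zero elsewhere on $\Omega$. Let $\mathcal Y(d_0,d_1)$ be the set of those in $F_j(h)$, where $h(x1)=d_x$ and $h$ is zero elsewhere. Both families inherit (F1). By (F2) and (F3):

- (a) $\delta_{1y}\in\mathcal X(d)$ if $d_y\ge0$, and $\delta_{0y}\in\mathcal X(d)$ if $d_y\le0$.
- (b) Let $p\in\mathcal X(d)$. If $d\ge0$, then $d_yp_{0y}=0$ for both $y$. If $d\le0$, then $d_yp_{1y}=0$ for both $y$.

The same statements hold for $\mathcal Y$ with the digits exchanged. We also have:

- (c) $\mathcal X(d)\cap\mathcal Y(d')$ contains a nonzero vector, for all $d,d'$.

To see (c), let $h_i,h_j$ be the two defining functions and let $h_k=0$ for $k\ne i,j$. For every $k$, subtract $\varepsilon>0$ from $h_k$ wherever $X_k$ has a value that does not occur in the square. By (F4), some lottery passes all $n$ tests, and by (F3) it is supported on the square. A limit point of these lotteries as $\varepsilon\to0$ proves (c).

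For real $r,s$, define
$$A_r^+=\mathcal X(-r,1-r),\quad A_r^-=\mathcal X(r,r-1),\quad B_s^+=\mathcal Y(-s,1-s),\quad B_s^-=\mathcal Y(s,s-1).$$
We use two facts about these cones.

- (d) For parameters in $[0,1]$, the cones $A^+_r,B^+_s$ contain all vectors supported on even outcomes, and $A^-_r,B^-_s$ contain all vectors supported on odd outcomes. This follows from (a).
- (e) If a positive vector lies in $A_r^+\cap A_{r'}^-$, then $r=r'$. Indeed, it lies in $\mathcal X(r'-r,r'-r)$ by (F1), and (b) applies. The same holds for $B_s^+\cap B_{s'}^-$.

*Step 1: for $r,s\in(0,1)$, every nonzero $p\in A_r^+\cap B_s^-$ is positive.*

Let $p\in A_r^+$. If $p_{11}=0$, then $p\in\mathcal X(0,-1)$ by (a). Hence $p\in\mathcal X(-r,0)$ by (F1), and $p_{10}=0$ by (b). If $p_{00}=0$, then $p\in\mathcal X(1,0)$, hence $p\in\mathcal X(0,1-r)$, and $p_{01}=0$.

Let $p\in B_s^-$. If $p_{10}=0$, then $p\in\mathcal Y(0,1)$, hence $p\in\mathcal Y(s,0)$, and $p_{00}=0$. If $p_{01}=0$, then $p\in\mathcal Y(-1,0)$, hence $p\in\mathcal Y(0,s-1)$, and $p_{11}=0$.

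So in the intersection, one zero entry forces all four entries to be zero.

*Step 2: for every positive $p$, there are $r',s'\in[0,1]$ and $\alpha,\beta\ge0$, not both zero, such that*
$$\alpha p^{\rm ev}+\beta p^{\rm od}\in A_{r'}^-\cap B_{s'}^+.$$

Let $Z$ be the simplex of lotteries on the square. For $z\in Z$ put $z_X=z_{10}+z_{11}$ and $z_Y=z_{01}+z_{11}$. Fix $L>1$ and define
$$r(z)=\tfrac12+L\bigl(\tfrac12-z_Y\bigr),\qquad s(z)=\tfrac12+L\bigl(\tfrac12-z_X\bigr),$$
$$T(z)=\{z'\in Z:z'\circ p\in A^-_{r(z)}\cap B^+_{s(z)}\},$$
where $\circ$ is the entrywise product. The values of $T$ are nonempty by (c) and the positivity of $p$. They are convex, and the graph of $T$ is closed. Kakutani's (1941) theorem states that such a correspondence on a simplex has a point $z\in T(z)$.

At this point, write $r=r(z)$ and $s=s(z)$. By (b) and the definitions,
$$r<0\ \Rightarrow\ z_X=0\ \Rightarrow\ s>1\ \Rightarrow\ z_Y=0\ \Rightarrow\ r>1,$$
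$$r>1\ \Rightarrow\ z_X=1\ \Rightarrow\ s<0\ \Rightarrow\ z_Y=1\ \Rightarrow\ r<0.$$
None of these conditions can hold, so $r,s\in[0,1]$. Consequently $z_X$ and $z_Y$ are within $1/(2L)$ of $1/2$.

Let $L\to\infty$ and take a limit point $(z,r',s')$ of the triples obtained. Then $z\circ p\in A^-_{r'}\cap B^+_{s'}$ and $z_X=z_Y=1/2$. These equalities imply $z_{00}=z_{11}$ and $z_{01}=z_{10}$, as required.

*Step 3: a countable set of exceptions.*

Write $p'\ll p$ if $p'$ is strictly smaller than $p$ at both even outcomes and strictly larger at both odd outcomes. This relation is transitive. Call $s\in[0,1]$ *exceptional* if there are $p'\in B_s^+$ and $p\in B_s^-$ with $p'\ll p$. For each exceptional $s$, choose such a pair and a rational vector $t$ with $p'\ll t\ll p$.

Suppose that $s$ and $\tilde s$ receive the same $t$. Then there are $p'\in B_s^+$ and $\tilde p\in B_{\tilde s}^-$ with $p'\ll\tilde p$. Their entrywise maximum is positive. It is obtained from $p'$ by adding even mass, and from $\tilde p$ by adding odd mass. By (d) it lies in $B_s^+\cap B_{\tilde s}^-$, so $s=\tilde s$ by (e). Hence only countably many $s$ are exceptional.

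*Step 4: for every $r\in(0,1)$, some lottery in $A_r^+\cap A_r^-$ is supported on $\{00,01\}$.*

Take a non-exceptional $s\in(0,1)$ and a lottery $p\in A_r^+\cap B_s^-$. It exists by (c) and is positive by Step 1. Let $p'=\alpha p^{\rm ev}+\beta p^{\rm od}\in A^-_{r'}\cap B^+_{s'}$ be given by Step 2.

Suppose that $\alpha<\beta$, and scale so that $\beta=1$. Then $p=p'+(1-\alpha)p^{\rm ev}\in B^+_{s'}$ by (d), so $s'=s$ by (e). But $\lambda p'\ll p$ for $\lambda$ slightly larger than $1$, which makes $s$ exceptional.

Therefore $\alpha\ge\beta$, and we scale so that $\alpha=1$. Now $p=p'+(1-\beta)p^{\rm od}\in A^-_{r'}$ by (d), so $r'=r$ by (e). We have shown that $p\in A_r^+\cap A_r^-\cap B_s^-$.

Let $s\to0$ through non-exceptional values. A limit point $p$ of these lotteries lies in $A_r^+\cap A_r^-\cap\mathcal Y(0,-1)$. By (b), $p_{11}=0$. The first implication in Step 1 then gives $p_{10}=0$.

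*Step 5: conclusion.*

Let $K=\{d\in\mathbb R^2:a\otimes q\in\mathcal X(d)\}$, a closed convex cone. Fix $r\in(0,1)$ and take $p$ from Step 4. Subtract from $a\otimes q$ the largest multiple of $p$ that leaves a nonnegative vector. The remainder is a multiple of $\delta_{00}$ or of $\delta_{01}$. By (d), $a\otimes q$ lies in $A_r^+$ or in $A_r^-$.

Thus $K$ contains $d$ or $-d$ whenever $d_0d_1<0$. The same holds when $d_0d_1\ge0$, because $K$ contains every nonpositive vector by (a). By (b), $K$ contains neither $(1,0)$ nor $(0,1)$.

As a proper closed convex cone, $K$ is contained in a half-plane $\{d:\langle\mu,d\rangle\le0\}$ with $\mu\ne0$. If $\langle\mu,d\rangle<0$, then $-d\notin K$, so $d\in K$. By closedness, $K$ equals this half-plane. Both entries of $\mu$ are positive, since the unit vectors are not in $K$.

Finally, (F2) gives $\pm\delta_w\in K(q)$ for every context $w\ne u,v$. Membership in $K(q)$ therefore depends only on $(d_u,d_v)$, and the lemma holds with $\sigma=\mu_0/\mu_1$. Different values of $\sigma$ give different half-spaces, so $\sigma$ is unique. ∎

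**Lemma 3.** *If $n\ge3$, then $CE_i(h)\subseteq F_i(h)$.*

*Proof.* Keep $i,a,b$ fixed. By (F1)–(F3), the closed convex cones $K(q)$ have the following properties:

- $K(\lambda q)=K(q)$ for $\lambda>0$, and $K(q)\cap K(q')\subseteq K(q+q')$;
- $K(q)$ contains every $d$ that is nonpositive on the support of $q$;
- for $q\ne0$, the all-ones vector $\mathbf 1$ is not in $K(q)$.

For contexts $u,v$ differing only in $X_j$ and for $\rho>0$, let $\psi_j(\rho)$ be the number $\sigma$ that Lemma 2 gives for $q=\rho\delta_u+\delta_v$. Any such ordered pair of contexts can be mapped to any other by renaming values of features other than $X_i$. By (F5), $\psi_j$ does not depend on the pair. Exchanging $u$ and $v$ gives $\psi_j(1)=1/\psi_j(1)$, so $\psi_j(1)=1$.

Now let $q\ne0$ be arbitrary, and let $u,v$ be contexts in its support that differ only in $X_j$. Splitting $q$ into its restriction to $\{u,v\}$ and the rest shows that
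$$\pm\bigl(\delta_u-\psi_j(q_u/q_v)\,\delta_v\bigr)\in K(q).\tag{4}$$
Since $K(q)$ is a proper closed convex cone, there is $\mu\ne0$ with $\langle\mu,d\rangle\le0$ for all $d\in K(q)$. This vector vanishes outside the support of $q$, and (4) gives
$$\mu_u=\psi_j(q_u/q_v)\,\mu_v.\tag{5}$$
If the support is connected under adjacency, it follows that $\mu$ is nonzero throughout the support.

Take any two distinct features $X_j,X_k$ other than $X_i$. This is where we use $n\ge3$. Choose a cycle of four distinct contexts $u,v,w,v'$ whose successive steps change $X_j,X_k,X_j,X_k$.

First let $q=\rho\delta_u+\delta_v+\delta_w+\delta_{v'}$. Equation (5) gives $\mu_v=\mu_w=\mu_{v'}$ and
$$\psi_j(\rho)\mu_v=\mu_u=\psi_k(\rho)\mu_{v'}.$$
So all the functions $\psi_j$ are one function $\psi$.

Next let $\rho,\rho'>0$ and $d=\delta_u-\psi(\rho)\delta_v-\psi(\rho')\delta_{v'}$. By Lemma 2, both $d$ and $-d$ lie in $K(\rho\delta_u+\delta_v)$ and in $K(\rho'\delta_u+\delta_{v'})$. They therefore lie in $K(q)$ for $q=(\rho+\rho')\delta_u+\delta_v+\delta_{v'}$. For this $q$ we have $\langle\mu,d\rangle=0$, while (5) gives $\mu_v=\mu_{v'}=\mu_u/\psi(\rho+\rho')$. Hence
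$$\psi(\rho+\rho')=\psi(\rho)+\psi(\rho').$$
Since $\psi(1)=1$, the function $\psi$ is the identity on positive rationals. Being positive and additive, it is increasing. So $\psi(\rho)=\rho$ for all $\rho>0$.

If $q$ has full support, the vectors in (4) are now multiples of $\delta_u/q_u-\delta_v/q_v$. They span $\{d:\langle q,d\rangle=0\}$, because $U_i$ is connected under adjacency. As $-\mathbf 1\in K(q)$, we obtain
$$\langle q,d\rangle\le0\ \Longrightarrow\ d\in K(q).\tag{6}$$
For any other nonzero $q$ with $\langle q,d\rangle<0$, apply (6) to $q+\varepsilon\mathbf 1$ and let $\varepsilon\to0$, using (F1). Closedness of $K(q)$ then covers $\langle q,d\rangle=0$. The case $q=0$ is trivial. So (6) holds for all $q$, and for every choice of $a\ne b$.

Finally, let $p\in CE_i(h)$. Fix $a$, and put $q=p(a,\cdot)$ and $d^b=h(b,\cdot)-h(a,\cdot)$. By (1) and (6), $a\otimes q\in F_i(h^{b,d^b})$ for every $b\ne a$. The function $h-\sum_{b\ne a}h^{b,d^b}$ depends only on the context, so by (F2) its test accepts every vector. Adding these functions and using (F1) gives $a\otimes q\in F_i(h)$. Summing over $a$ gives $p\in F_i(h)$. ∎

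**Lemma 4.** *If $n\ge3$, then $F_i(h)\subseteq CE_i(h)$.*

*Proof.* For $c\in D_i$, write $p_c=p(c,\cdot)$ and $h_c=h(c,\cdot)$. If $p_c\ne0$, let $\bar p_c$ be $p_c$ scaled to have total mass one.

Given $\varphi\in\mathbb R^{U_i}$, choose a set $S\subseteq D_i$ that contains every $c$ with $\langle p_c,\varphi\rangle>0$ and no $c$ with $\langle p_c,\varphi\rangle<0$. Values with inner product zero may be placed freely. Define $f^{\varphi,S}\in\mathbb R^\Omega$ by $f^{\varphi,S}_c=\varphi$ for $c\in S$ and $f^{\varphi,S}_c=0$ otherwise. Then $p\in CE_i(f^{\varphi,S})$. By Lemma 3 and (F1),
$$p\in F_i(h)\ \Longrightarrow\ p\in F_i(h+\theta f^{\varphi,S})\quad\text{for all }\theta\ge0.\tag{7}$$

*Claim.* Let $p\in F_i(h)$ with $p_a\ne0$, let $d=h_b-h_a$, and suppose that $\varepsilon=\langle\bar p_a,d\rangle>0$. Then $p_b\ne0$ and $\langle\bar p_b,d\rangle>\varepsilon$.

Suppose not. Then $\varphi=\varepsilon\mathbf 1-d$ satisfies $\langle p_a,\varphi\rangle=0$ and $\langle p_b,\varphi\rangle\ge0$, so we may take $b\in S$ and $a\notin S$. In $h+f^{\varphi,S}$, the value $b$ exceeds $a$ by $\varepsilon$ in every context. By (7) and (F3), $p_a=0$. This contradiction proves the claim.

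Now suppose that $p\in F_i(h)\setminus CE_i(h)$. Then there is a value $a$ with $p_a\ne0$ that does not belong to
$$\operatorname{Best}(h)=\operatorname*{argmax}_{c\in D_i}\ \langle\bar p_a,h_c\rangle.$$
Keep $p$ and $a$ fixed. Among all $h$ with $p\in F_i(h)$ and $a\notin\operatorname{Best}(h)$, choose one for which $\operatorname{Best}(h)$ is smallest.

Suppose that it contains two distinct values $b,b'$. By the claim, $\bar p_b$ exists and differs from $\bar p_a$. Distinct probability vectors are linearly independent, so some $\varphi$ has $\langle p_b,\varphi\rangle=0$ and $\langle\bar p_a,\varphi\rangle=1$. Since $b$ may be placed freely, we can choose $S$ to contain exactly one of $b,b'$. For small $\theta>0$, the set $\operatorname{Best}(h+\theta f^{\varphi,S})$ is a proper subset of $\operatorname{Best}(h)$. By (7), this contradicts the choice of $h$.

So $\operatorname{Best}(h)=\{b\}$. Put $d=h_b-h_a$ and $\varepsilon=\langle\bar p_a,d\rangle>0$. By (F3), some context $u$ has $d_u\le0$. Let $q=(1-\theta)\bar p_a+\theta\delta_u$, with $\theta>0$ so small that $b$ still maximizes $\langle q,h_c\rangle$. Then $\langle q,d\rangle<\varepsilon$, and $b\otimes q\in CE_i(h)\subseteq F_i(h)$.

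Consequently $p'=p+M(b\otimes q)$ lies in $F_i(h)$ for every $M>0$. We have $p'_a=p_a$, while $\langle\bar p'_b,d\rangle<\varepsilon$ for large $M$. This contradicts the claim applied to $p'$. ∎

**Theorem 4.** *For $n\ge3$, a lottery rule satisfies the seven axioms if and only if it is $PR_{CE}$.*

*Proof.* One direction is Theorem 2. For the other, take the sets $F_i$ from Lemma 1. Lemmas 3 and 4 give $F_i=CE_i$ for every $i$. Thus $F(P)$ consists of the lotteries in $\bigcap_iCE_i(g_i^P)$, which is $PR_{CE}(P)$. ∎

**Corollary 4.1.** *On fixed action sets with $n\ge3$ players, the four listed conditions characterize correlated equilibrium.*

*Proof.* Correlated equilibrium satisfies the conditions, as in Theorem 2. Conversely, let $[h]_i$ now denote the game with an arbitrary payoff function $h$ for player $i$ and zero payoffs for the others. Conditions 1 and 2 give (3), by the same argument as in Lemma 1. The cones $F_i(h)$ generated by $\Phi([h]_i)$ satisfy (F1)–(F5), with (F2) coming from condition 3 and convexity, and (F3) from condition 4. Lemmas 3 and 4 finish the proof. ∎

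**Theorem 5.** *For binary features, no axiom can be dropped when $n\ge3$, and uniqueness fails when $n=2$.*

*Proof.* Let $n\ge3$. For each axiom we give a rule that satisfies the other six. When we list margins below, they are the margins for $X_1=1$ in distinct contexts, and all other margins are zero. Such profiles exist by the proof of Lemma 1.

1. *Without consistency.* Cube all scores before applying (1). This preserves signs and commutes with positive rescaling up to a positive factor, so the proof of Theorem 2 applies to the other axioms. For margins $(1,1,-2)$, the uniform lottery on the three corresponding outcomes with $X_1=1$ belongs to $PR_{CE}$ but is rejected by this rule.

2. *Without value-neutrality.* Double the scores of $X_1$ in one fixed context before applying (1). This operation is linear and preserves signs. The rules differ when the margin is $-1$ in that context and $1$ in another.

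3. *Without convexity.* Select the Nash equilibria of $g^P$. The rules differ when all scores are zero.

4. *Without continuity.* Require (1) for the restriction of $p$ to each connected component of its support, where outcomes are adjacent if they differ in one feature. A Nash equilibrium has connected support, so the selected set is nonempty. It is convex because each component of a union of two supports is a union of their components. For margins $(1,-1)$ at nonadjacent contexts, it rejects the uniform lottery on the two corresponding outcomes with $X_1=1$, which $PR_{CE}$ selects.

5. *Without noise-invariance.* Replace the right side of (1) by $-\tau(P)$, where $\tau(P)=\min_{C\in\mathcal C}P(C)$. The function $\tau$ is continuous, homogeneous, superadditive and invariant under renaming, and it vanishes on legal profiles. On $I+\varepsilon C$ with small $\varepsilon>0$, this rule selects all lotteries, while $PR_{CE}$ selects only the best outcome of $C$.

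6. *Without sequentiality.* Replace $g_i^P(a,\cdot)$ by its average over contexts before applying (1). Averaging is linear and turns weak dominance with one strict inequality into strict dominance, so admissibility holds. For margins $(1,-1)$ this rule selects all lotteries, unlike $PR_{CE}$.

7. *Without admissibility.* Always select all lotteries.

For $n=2$, the first rule is also consistent. Each feature has two contexts, so each inequality has the form $q_0m_0^3+q_1m_1^3\ge0$, with probabilities $q_0,q_1$ and margins $m_0,m_1$. This is equivalent to $q_0^{1/3}m_0+q_1^{1/3}m_1\ge0$, which is linear in the profile. The rule differs from $PR_{CE}$ at margins $(1,-2)$ and probabilities $(2/3,1/3)$. ∎

**Theorem 6.** *For $n\ge6$ binary features, the seven axioms are incompatible with weak Pareto.*

*Proof.* Take one agent for each ordered pair $(k,l)$ of distinct indices. This agent unconditionally prefers $X_k=1$. She prefers $X_l=1$ exactly when $X_k=0$. On every other feature she prefers $1$ exactly when $(X_k,X_l)=(0,1)$. Her CP-net is acyclic and has in-degree at most two.

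Starting from $0\cdots0$, she improves by changing $X_l$, then each feature other than $X_k$ and $X_l$, and finally $X_k$. So she prefers $1\cdots1$ to $0\cdots0$.

Fix a feature $X_i$ and a context containing $t$ ones. Counting separately the cases $k=i$, $l=i$ and $i\notin\{k,l\}$, the number of agents who prefer $X_i=1$ is
$$(n-1)+(n-1-t)+t(n-1-t)\ \le\ n-1+\frac{n^2}{4}\ <\ \frac{n(n-1)}2.$$
The last inequality is equivalent to $n^2-6n+4>0$, which holds for $n\ge6$.

Thus $0$ wins a strict majority on every feature in every context, and (1) allows only the outcome $0\cdots0$. The incompatibility follows from Theorem 4. ∎

**Theorem 7.** *A rational lottery in $PR_{CE}(P)$ with support at most $1+\sum_i|D_i|(|D_i|-1)$ can be computed in polynomial time.*

*Proof.* We use the following result of Jiang and Leyton-Brown (2015; Theorem 4.5 of the preprint). Suppose that the numbers of players and actions of a game with rational payoffs are polynomial in the size of its representation. Suppose also that expected payoffs under product distributions can be computed in polynomial time. Then an exact rational correlated equilibrium with support at most $1+\sum_i|D_i|(|D_i|-1)$ can be computed in polynomial time.

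Represent $g^P$ by the input list of CP-nets. The first hypothesis is immediate. For a product distribution $\mu_1\times\dots\times\mu_n$, the expected payoff of player $i$ is
$$\sum_CP(C)\sum_y\Bigl(\prod_{X_j\in Pa_C(X_i)}\mu_j(y_j)\Bigr)\sum_{a\in D_i}\mu_i(a)\,w^i_{\operatorname{rank}_C(a\mid y)}.$$
Here $C$ ranges over the listed CP-nets, $Pa_C(X_i)$ is the set of parents of $X_i$ in $C$, and $y$ ranges over the assignments to these parents. Each pair $(C,y)$ is a row of an input table. The expression can therefore be evaluated exactly in polynomial time, and the cited theorem applies. ∎
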